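# On-Line Sequential Bin Packing by Exponential Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

György, Lugosi, and Ottucsák (2010) proved that a randomized algorithm for sequential bin packing has regret $O(n^{2/3}\ln^{1/3}(N/\delta))$ against any $N$ reference strategies, with probability at least $1-\delta$. We give a short, self-contained proof of their theorem, for all parameter values and with the same constants, and remove its lower-order term. The effect of the bins is bounded by noting that the contents of one bin have size at most one. The rest follows because the total weight of the experts is an exponential moment of the loss of the selected experts. The same viewpoint leads to an algorithm without time segments, whose analysis needs only an induction and Markov's inequality, and whose regret is at most $\sqrt{20n\ln(N/\delta)}$.

**Keywords:** sequential bin packing, expert advice, exponential weights, switching costs

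## 1. Introduction

In *sequential bin packing*, items reach a decision maker who has a single open bin of unit capacity. Before seeing an item, the decision maker either keeps the bin or replaces it by an empty one. Replacing a bin costs its unused space, and an item that does not fit costs its size. György, Lugosi, and Ottucsák (2010) introduced this model. Their main result, Theorem 3 of that paper, bounds the regret of an exponentially weighted algorithm against an arbitrary finite class of experts.

Their proof, the only one known to us, has three parts. A lemma compares runs from different initial states by expanding the losses into sums of indicators and unrolling the state recursion. A high-probability bound for randomized prediction is then imported from Cesa-Bianchi and Lugosi (2006); it combines a regret bound for expected losses with martingale concentration. Finally, the last, incomplete time segment is treated separately in each of these two steps.

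We replace the first part by an observation that needs no calculation. We replace the second by the identity
$$\mathbb E\,e^{-\lambda Y}=W_n,$$
where $Y$ is the total loss of the selected experts, $\lambda$ is the learning rate, and $W_n$ is the final total weight. The left-hand side is the moment generating function of $Y$ at a negative argument, and a tail bound requires the same function at a positive argument. One concavity inequality connects the two. No prediction theorem, martingale, or intermediate bound on the expected regret is needed, and the third part disappears.

Several ingredients are due to others. The algorithm and the idea of splitting a run at the first new bin are those of György et al. (2010), who relate their use of segments to Merhav et al. (2002). Telescoping the total weight is the classical device of Littlestone and Warmuth (1994) and Freund and Schapire (1997). Our variance estimate is the usual one behind Hoeffding's lemma; see Boucheron et al. (2013, Lemma 2.2).

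Related work reduces problems with a state to prediction with switching costs; see, for example, Emek et al. (2020) and Nakamura et al. (2026). For switching costs, the shrinking dartboard algorithm of Geulen et al. (2010) has expected regret $O(\sqrt{n\ln N})$. Altschuler and Talwar (2018) obtain $O(\sqrt{n\ln N\ln(1/\delta)})$ with probability $1-\delta$, using restarts at random times and martingale arguments. Neither bound implies the theorem of György et al. for all $N$ and $\delta$. Our second algorithm is the shrinking dartboard with its probability of keeping the current expert squared. We are not aware of an earlier use of this modification or of its analysis.

Section 2 fixes the notation, and Section 3 contains the complete proof of the theorem. Section 4 removes the segments, and Section 5 carries both results over to constant-threshold experts.

## 2. Setup

The items $x_1,\dots,x_n\in(0,1]$ are fixed in advance. The *state* of a packer is the free space $s$ in its open bin, initially $1$. In round $t$ the packer chooses one of two actions and then receives $x_t$.

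- Action $1$ opens a new bin. The loss is $s$ and the state becomes $1-x_t$.
- Action $0$ keeps the bin. If $x_t\le s$, the item is packed at no loss and the state becomes $s-x_t$. Otherwise the item is dropped, the loss is $x_t$, and the state is unchanged.

Each expert $i\in\{1,\dots,N\}$ packs its own bins and announces its action $f_{i,t}$ at the start of round $t$. As in the original model, the items and the experts do not react to the forecaster's random choices. Thus the losses $\ell_{i,t}\in[0,1]$ of the experts are fixed numbers. We write $L_{i,t}=\ell_{i,1}+\dots+\ell_{i,t}$, and $\widehat L_n$ for the total loss of the forecaster.

Given positive initial weights $w_{i,0}$ with sum $1$ and a rate $\lambda>0$, put
$$w_{i,t}=w_{i,0}e^{-\lambda L_{i,t}},\qquad W_t=\sum_{i=1}^N w_{i,t},\qquad p_{i,t}=\frac{w_{i,t-1}}{W_{t-1}}.$$
The distributions $\mathbf p_t=(p_{1,t},\dots,p_{N,t})$ are not random. We have $W_0=1$, and $W_n\ge w_{i,n}$ gives
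$$\frac1\lambda\ln\frac1{W_n}\le L_{i,n}+\frac1\lambda\ln\frac1{w_{i,0}}\qquad\text{for every } i. \tag{1}$$

## 3. Sequential On-line Bin Packing

We first show that a change of expert costs at most two.

**Lemma 1** *If the forecaster plays $f_{J_t,t}$ in each round $t$, and the sequence $J_1,\dots,J_n$ changes value at most $K$ times, then*
$$\widehat L_n\le\sum_{t=1}^n\ell_{J_t,t}+2K.$$

**Proof** Consider a maximal run of rounds in which one expert is copied. Until a new bin is opened, the forecaster loses more than the expert only by dropping items that the expert packs. These items lie in a single bin of the expert, so their total size is at most $1$. The first opening, if there is one, costs the forecaster at most $1$, and after it the two packers have the same states and losses. In the first run they agree from the start. ■

The algorithm of György et al. (2010) is shown in Figure 1. Its parameter $\eta$ is the rate for segment losses scaled to $[0,1]$; see Remark 3 on this normalization.

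> **PACKING WITH SEGMENTS**
>
> **Parameters:** $\eta>0$, a positive integer $m$, and initial weights. Set $\lambda=\eta/m$.
>
> Divide the rounds into consecutive segments of length $m$, the last possibly shorter. In round $t$,
>
> (a) if a segment begins, draw $J_t$ from $\mathbf p_t$ independently of earlier draws; otherwise set $J_t=J_{t-1}$;
>
> (b) play $f_{J_t,t}$, observe $x_t$, and update the weights.

Figure 1: The algorithm with segments.

**Theorem 2** *Let $n,N,m\ge1$ be integers, $\eta>0$, and $\delta\in(0,1)$. For every sequence of items, with probability at least $1-\delta$, the algorithm of Figure 1 satisfies, simultaneously for all $i$,*
$$\widehat L_n\le L_{i,n}+\frac m\eta\ln\frac1{w_{i,0}}+\frac{n\eta}8+\sqrt{\frac{nm}2\ln\frac1\delta}+\frac{2n}m. \tag{2}$$
*For uniform initial weights, $m=(16n/\ln(N/\delta))^{1/3}$, and $\eta=\sqrt{8m\ln N/n}$, this gives*
$$\widehat L_n-\min_i L_{i,n}\le\frac3{\sqrt[3]2}\,n^{2/3}\ln^{1/3}\frac N\delta. \tag{3}$$

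These are the two bounds of the original theorem, each without its additive term $2m$.

**Proof** Let $Y_k$ be the loss, during segment $k$, of the expert drawn for that segment, and let $Y=\sum_kY_k$. The $Y_k$ are independent, and $\widehat L_n\le Y+2n/m$ by Lemma 1. Define
$$\psi(u)=\ln\mathbb E\,e^{uY}=\sum_k\ln\mathbb E\,e^{uY_k}.$$
If segment $k$ consists of the rounds $r+1,\dots,t$, then
$$\mathbb E\,e^{-\lambda Y_k}=\sum_i\frac{w_{i,r}}{W_r}\,e^{-\lambda(L_{i,t}-L_{i,r})}=\frac{W_t}{W_r}.$$
Hence $\psi(-\lambda)=\ln W_n$.

The second derivative of $\ln\mathbb E\,e^{uY_k}$ is the variance of $Y_k$ when its distribution is reweighted in proportion to $e^{uY_k}$. If the segment has length $m_k$, then $Y_k$ is always within $m_k/2$ of $m_k/2$, so this variance is at most $m_k^2/4\le mm_k/4$. Thus $g(u)=\psi(u)-nmu^2/8$ is concave. Since $g(0)=0$, we have $g(\theta)/\theta\le g(-\lambda)/(-\lambda)$ for every $\theta>0$, that is,
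$$\frac{\psi(\theta)}\theta\le\frac1\lambda\ln\frac1{W_n}+\frac{nm(\lambda+\theta)}8.$$
By Markov's inequality for $e^{\theta Y}$, with probability at least $1-\delta$ we have $Y\le\psi(\theta)/\theta+\ln(1/\delta)/\theta$. Taking $\theta=\sqrt{8\ln(1/\delta)/(nm)}$ and using (1) proves (2).

With uniform weights and the stated $\eta$, the regret bound in (2) equals
$$\sqrt{\frac{nm}2}\left(\sqrt{\ln N}+\sqrt{\ln\frac1\delta}\right)+\frac{2n}m\le\sqrt{nm\ln\frac N\delta}+\frac{2n}m.$$
Substituting the stated $m$ gives (3). ■

**Remark 3** *(i) As in the original statement, the choice of $m$ in (3) presupposes that it is an integer. Otherwise, the last display shows that rounding it up multiplies the bound by at most $\sqrt{1+1/m}$. Theorem 4 below attains (3) with no rounding. For $N=1$ the regret is zero and $\eta$ plays no role.*

*(ii) Figure 4 of György et al. (2010) prints the weight update with $\lambda=\eta$. Their proof, in its Equation 3, uses the bound for segment losses divided by $m$, which corresponds to $\lambda=\eta/m$. We follow their proof. The next example shows that the factor $1/m$ is necessary for the theorem to hold.*

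**Example 1** *Let every item have size $1$, so that from round $2$ onward action $0$ costs $1$ and action $1$ costs nothing. Take $m$ odd, $n=m^3$, $\eta=1/m$, and two experts of equal initial weight. Both play $0$ throughout the first segment. In each later pair of segments, one expert plays $0$ in the first segment and $1$ in the second, and the other does the opposite. Each expert loses $m$ per pair. With $\lambda=\eta$, the forecaster's expected loss per pair is $m/2+m/(1+e^{-1})>1.2m$. Its regret therefore has mean at least $(m^3-m)/10$ and standard deviation at most $m^2/2$, whereas the claimed bound is $O(m^2)$ for fixed $\delta$.*

## 4. Packing Without Segments

The preceding proof bounds a positive exponential moment of the loss in terms of $W_n$. For the algorithm of Figure 2, such a bound follows by direct induction, so even the variance estimate can be dropped. The probability in step (b) is chosen so that the current expert has distribution $\mathbf p_t$ *after* each history is reweighted by the exponential of its cost.

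> **PACKING WITHOUT SEGMENTS**
>
> **Parameters:** $\lambda>0$ and initial weights.
>
> Draw $J_1$ from $\mathbf p_1$. In round $t$,
>
> (a) play $f_{J_t,t}$, observe $x_t$, and update the weights;
>
> (b) with probability $e^{-2\lambda\ell_{J_t,t}}$ set $J_{t+1}=J_t$; otherwise redraw $J_{t+1}$ from $\mathbf p_{t+1}$, independently of the past.

Figure 2: The algorithm without segments.

**Theorem 4** *Let $\lambda>0$, $\delta\in(0,1)$, and $\rho=e^{2\lambda}+e^{3\lambda}-1$. For every sequence of items, with probability at least $1-\delta$, the algorithm of Figure 2 satisfies, simultaneously for all $i$,*
$$\widehat L_n\le L_{i,n}+\frac1\lambda\ln\frac1{w_{i,0}\delta}+\Big(1-\frac1\rho\Big)n. \tag{4}$$
*Suppose the initial weights are uniform and write $\Lambda=\ln(N/\delta)$. Then $\lambda=\sqrt{\Lambda/(5n)}$ gives regret at most $\sqrt{20n\Lambda}$, and $\lambda=(2\Lambda^2/n^2)^{1/3}$ gives (3) for all $n$, $N$, and $\delta$.*

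**Proof** Let $H_t$ be $\sum_{r\le t}\ell_{J_r,r}$ plus twice the number of redraws in rounds $1,\dots,t$. Lemma 1 gives $\widehat L_n\le H_n$. We show by induction that
$$\mathbb E\big[e^{\lambda H_t}\,\mathbb I_{\{J_{t+1}=i\}}\big]=Q_t\,p_{i,t+1}\quad\text{for all } i,\qquad\text{with } Q_t\le W_t^{-\rho}. \tag{5}$$
For $t=0$ take $Q_0=1$. Assume (5) for $t-1$, and put $z_i=e^{-\lambda\ell_{i,t}}$ and $a=\sum_ip_{i,t}z_i=W_t/W_{t-1}$, so that $p_{i,t}z_i=a\,p_{i,t+1}$. Expert $i$ is either kept or obtained by a redraw, so the expectation in (5) equals
$$Q_{t-1}\Big(p_{i,t}\frac{z_i^2}{z_i}+p_{i,t+1}\,e^{2\lambda}\sum_jp_{j,t}\frac{1-z_j^2}{z_j}\Big)=Q_{t-1}\Big(a+e^{2\lambda}\sum_jp_{j,t}\frac{1-z_j^2}{z_j}\Big)p_{i,t+1}.$$
This defines $Q_t$. Since $(1-z_j^2)/z_j=(1+1/z_j)(1-z_j)\le(1+e^\lambda)(1-z_j)$,
$$\frac{Q_t}{Q_{t-1}}\le1+\rho(1-a)\le a^{-\rho},$$
where the last step is the convexity of $a\mapsto a^{-\rho}$. This proves (5).

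Summing (5) over $i$ yields $\mathbb E\,e^{\lambda H_n}\le W_n^{-\rho}$. By Markov's inequality, (1), and $\rho\ge1$, with probability at least $1-\delta$,
$$\frac{H_n}\rho\le L_{i,n}+\frac1\lambda\ln\frac1{w_{i,0}\delta}\qquad\text{for all } i. \tag{6}$$
Now (4) follows from $\widehat L_n\le H_n$ and $\widehat L_n\le n$.

It remains to substitute the two rates. From $(e^{2\lambda}-1)(e^{3\lambda}-1)\ge0$ we get $\rho\le e^{5\lambda}$. Hence the regret is at most $\Lambda/\lambda+5\lambda n$, which gives the first claim.

For the second rate, $\Lambda/\lambda=\frac12n\sqrt{2\lambda}$ and the right-hand side of (3) is $\frac32n\sqrt{2\lambda}$. If $\lambda>1/4$, this exceeds $n$ and (3) is trivial. If $\lambda\le1/4$, then $\rho\le1+8\lambda$, because $\rho$ is convex in $\lambda$ and the inequality holds at $0$ and $1/4$. Thus $1-1/\rho\le8\lambda/(1+8\lambda)\le\sqrt{2\lambda}$, and (3) follows. ■

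**Remark 5** *Inequality (6) holds for any fixed losses in $[0,1]$. For $\Lambda\le n$, the first choice of $\lambda$ therefore bounds the sum of the regret and the switching costs in ordinary prediction with expert advice by $O(\sqrt{n\ln(N/\delta)})$, with probability at least $1-\delta$. This replaces the product $\ln N\ln(1/\delta)$ in the bound of Altschuler and Talwar (2018) by a sum. As in their result, the tuning depends on $\delta$.*

## 5. Constant-threshold Experts

The expert with threshold $q\in(0,1]$ opens a new bin exactly when its free space is less than $q$. The reduction used by György et al. (2010) for this class applies to both algorithms. Whenever a draw from $\mathbf p_t$ is required, draw a threshold with density proportional to $e^{-\lambda L_{q,t-1}}$. This density depends only on past items.

**Corollary 6** *Let $l_{q,n}$ be the length of the set of thresholds that produce the same $n$ actions as $q$. For the respective algorithms, with probability at least $1-\delta$, the bounds (2) and (4) hold for all $q\in(0,1]$, with $L_{q,n}$ and $l_{q,n}$ in place of $L_{i,n}$ and $w_{i,0}$.*

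**Proof** A sequence of actions determines the states $s_0,\dots,s_n$. Threshold $q$ produces this sequence exactly when $q>s_{t-1}$ in the rounds with action $1$ and $q\le s_{t-1}$ in the others. Thus $(0,1]$ splits into finitely many half-open intervals, one for each action sequence that occurs. Regard each interval as an expert whose initial weight is its length. The interval containing a drawn threshold then has distribution $\mathbf p_t$, so Theorems 2 and 4 apply. ■

In particular, this recovers the regret bound of Theorem 8 of György et al. (2010), again without the term $2m$.

## 6. Conclusions

The regret bound for sequential bin packing rests on two facts. A change of expert costs at most the contents of one bin plus the free space of another, and the total weight of the experts controls an exponential moment of the forecaster's loss. For the algorithm with segments, these give the theorem of György et al. (2010) in full. Designing the algorithm around the second fact removes the segments and improves the dependence on the number of items from $n^{2/3}$ to $\sqrt n$.
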